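# Infinite-width training limits for sparse networks of every density via graphops

Claude

*Autonomous unpublished manuscript*

## Abstract

Which properties of a pruning mask affect what a wide network learns? Recent work answers this question in the kernel regime through the graphon limit of the masks. That limit is zero whenever the density vanishes, as it does for banded, block-diagonal and expander masks of sublinear degree. We treat the mask as an operator and show that its graphop limit determines the outcome of any fixed number of training steps. This holds in the feature-learning regime, for smooth activations, and at every density. When the fan-in $k$ is large, the trained output of a network of width $n$ equals the output of an explicit graph neural network run on its mask, up to an optimal error $O(1/k+n^{-1/2})$. No randomness or expansion of the mask is needed, and no relation between $k$ and $n$. We also determine exactly which masks train like a dense network.

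## 1 Introduction

Infinite-width limits are a standard tool for analyzing training. For dense networks, the maximal update parametrization ($\mu$P) has a deterministic limit in which features are learned (Yang and Hu, 2021). A sparse network has one more ingredient, its mask, which is a graph that changes with the width. A limit theory for sparse networks must therefore compare graphs of different sizes.

Pham et al. (2025) identify this difficulty and propose the *graphon limit hypothesis*: masks converge to a graphon, from which the infinite-width behavior can be computed. They derive the corresponding neural tangent kernel. Two regimes are left out. One is feature learning. The other is vanishing density, where every mask sequence has the zero graphon as its limit. Rescaling does not repair this, since rescaled banded or block-diagonal masks need not converge in cut distance. This leaves the following problem.

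> For which sequences of masks does training have an infinite-width limit, and what does the limit depend on?

We solve this problem for smooth activations and a fixed training horizon. The starting point is an idea of Le and Jegelka (2023), who studied graph neural networks (GNNs) on sparse input graphs. They replace a graph by the operator it induces and compare operators by their actions on signals, using the *graphops* of Backhausz and Szegedy (2022). We apply this idea to the wiring of a multilayer perceptron. It fits because the learned part of a masked weight matrix acts by graph convolution on the mask. The main work is to control the random initial weights, which are reused at every step.

**Contributions.**

1. We construct a graphop neural network that computes the outcome of training, up to an optimal error. This gives transferability between masks of different widths and densities (Theorem 1 and Corollary 1).
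2. We prove that masks train like a dense network if and only if they are asymptotically biregular and their effective fan-in diverges (Theorem 2).
3. We prove that convergence to a graphop implies convergence of training at every density, including bounded fan-in and masks that mix small and large degrees. For a class of computations that contains training, we give a necessary and sufficient condition for the limit to exist (Theorem 3).

### 1.1 Related work

The nearest results on pruned networks are those of Pham et al. (2025, 2026). The second paper proves graphon convergence of masks under a model of pruning at initialization. Yang and Wang (2023) study the tangent kernel under random pruning. Dey et al. (2024) adapt $\mu$P to sparsity by scaling with the fan-in, as we do. Our results concern arbitrary masks and feature learning.

For dense matrices, our limit equations reduce to the rules of Tensor Programs (Yang and Hu, 2021). Equations with vertex-dependent covariances and reaction terms are known for approximate message passing. Bao et al. (2023) treat variances of order $1/n$, and Hachem (2024) treats sparse matrices of at least logarithmic degree. Theorem 1 needs no such growth, and Theorem 3 covers masks for which these equations fail.

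Several of our tools have precedents. Golikov and Yang (2022) bound moments of weight derivatives of dense programs. Dembo et al. (2017) interpolate between Poisson and Gaussian weights. Frenkel (2018) introduced degree-normalized homomorphism densities for graphs of intermediate density. For bounded degrees, the fact that statistics of colorings determine local statistics is part of local-global convergence (Hatami et al., 2014). Amran et al. (2026) prove continuity of message passing in an action metric with signals, and Lemma 3 is a version of that fact.

## 2 Background

**Notation.** We write $\operatorname{avg}$ for the mean of the entries of a vector and $\odot$ for the entrywise product. A function is *tempered* if it is smooth and it and all its derivatives grow at most polynomially. Examples include tanh, GELU, softplus, and the square and logistic losses. Constants $C$ may change from line to line. They never depend on the width or the mask.

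**Masks.** Fix a depth $L\ge2$ and a number $B\ge2$. A network of width $n$ has neurons $V=[L]\times[n]$. Put $N=Ln$, and let $\lambda_i$ be the layer of neuron $i$.

A *weighted mask* consists of nonnegative $n\times n$ matrices $S^{(2)},\dots,S^{(L)}$. We assemble them into a symmetric $N\times N$ matrix $S$, with $S^{(\ell)}$ in block $(\ell,\ell-1)$, its transpose in block $(\ell-1,\ell)$, and zeros elsewhere. We require the row sums of $S$ to be at most $B$.

A binary mask $M$ with fan-in and fan-out at most $Bk/2$ gives $S=M/k$. An arbitrary binary mask gives $S_{ij}=M_{ij}/\max(\deg i,\deg j)$ on its edges. The *dense mask* has $S^{(\ell)}_{ij}=1/n$. The inverse effective fan-in is
$$\Delta(S)=\frac1N\sum_{i,j\in V}S_{ij}^2 .$$
It is at most $B/k$ when $S=M/k$.

**Networks and training.** On input $\xi\in\mathbb R^d$, the network computes
$$h^1=U\xi+\beta^1,\qquad h^\ell=W^{(\ell)}z^{\ell-1}+\beta^\ell,\qquad z^\ell=\sigma_\ell(h^\ell),\qquad f(\xi)=\tfrac1n\langle a,z^L\rangle .$$
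Initially the biases are zero, $U$ and $a$ have standard Gaussian entries, and $W^{(\ell)}_{ij}\sim\mathcal N(0,S^{(\ell)}_{ij})$, all independently.

Let $\delta^\ell=n\,\partial f/\partial h^\ell$. Step $\tau$ has an input $\xi_\tau$ and a loss $\mathcal L_\tau$. With $\chi_\tau=\mathcal L_\tau'(f(\xi_\tau))$, the step subtracts
$$\eta\chi_\tau S^{(\ell)}_{ij}\delta^\ell_iz^{\ell-1}_j,\qquad \eta\chi_\tau\delta^1\xi_\tau^\top,\qquad \eta\chi_\tau\delta^\ell,\qquad \eta\chi_\tau z^L$$
from $W^{(\ell)}_{ij}$, $U$, $\beta^\ell$ and $a$, respectively. Each parameter block has its own rate $\eta\ge0$. For the dense mask this is SGD in $\mu$P.

A *task* specifies tempered activations and losses, the rates, finitely many training inputs, and a test input. We write $f_S$ for the trained output at the test input.

### 2.1 Graphops and comparing across widths

A *marked graphop* consists of a probability space $\Omega$, a layer map $\lambda:\Omega\to[L]$, and a self-adjoint, positivity-preserving linear operator $A$ with $A1\le B$. The norms of $A$ on $L^\infty$ and $L^1$ are then at most $B$. A weighted mask is a marked graphop on $V$ with the uniform measure.

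The *$r$-profile* $\mathcal S_r(A)$ is the set of laws of $(\lambda,y^1,\dots,y^r,Ay^1,\dots,Ay^r)$ over all signals $y^j:\Omega\to[-1,1]$. Let $d_H$ be the Hausdorff distance induced by the Lévy–Prokhorov metric, and put
$$d_M(A,A')=\sum_{r\ge1}2^{-r}d_H\big(\mathcal S_r(A),\mathcal S_r(A')\big).$$
This is the action metric of Backhausz and Szegedy (2022), with the layer recorded. For each $r$, all these laws are supported on one compact box. Hence every sequence of masks has a Cauchy subsequence.

A *pattern* $F$ is a finite connected loopless multigraph with vertex labels in $[L]$. Its *density* in $S$ is
$$t(F,S)=\frac1N\sum_{\pi}\prod_{vw\in E(F)}S_{\pi(v)\pi(w)},$$
where $\pi:V(F)\to V$ ranges over label-preserving maps. Summing along a spanning tree gives $t(F,S)\le B^{|E(F)|}$.

## 3 Training as a graphop neural network

### 3.1 Programs on a mask

Assemble the initial weights into a symmetric matrix $W$, in the same way as $S$. A *program* with parameter $\theta\in\mathbb R^p$ is a list of vectors $x^1,\dots,x^T\in\mathbb R^V$. Each step has one of four types:

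- **G:** $x^t$ is a fresh standard Gaussian vector.
- **P:** $x^t_i=\psi_t(\lambda_i,\theta,x^1_i,\dots,x^{t-1}_i)$, with $\psi_t$ tempered.
- **S:** $x^t=Sx^{t'}$.
- **W:** $x^t=Wx^{t'}$.

Here $t'<t$ denotes the index of the argument of step $t$. The parameter is set by *feedback*: $\theta_r=\operatorname{avg}x^{t_r}$, where $x^{t_r}$ depends on $\theta$ only through $\theta_1,\dots,\theta_{r-1}$. The output is $\theta_p$.

Every task is a program. Extend each layer vector by zero, and let $\theta$ list the successive predictions. After $\tau$ steps, the weights act by
$$W^{(\ell)}_\tau z=W_0^{(\ell)}z-\eta\sum_{s<\tau}\chi_s\,\delta^\ell_s\odot S^{(\ell)}(z_s^{\ell-1}\odot z),$$
$$W^{(\ell)\top}_\tau\delta=W_0^{(\ell)\top}\delta-\eta\sum_{s<\tau}\chi_s\,z^{\ell-1}_s\odot S^{(\ell)\top}(\delta_s^{\ell}\odot\delta).$$
Multiplication by a block is a W- or S-step followed by restriction to a layer. All remaining updates are P-steps. Feature kernels and tangent kernels during training are program outputs as well. We use $f_S$ for the output of any program.

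### 3.2 The limit network

Fix $\theta$ and a marked graphop $A$. Let $I$ be the set of G- and W-steps. At each point of $\Omega$, we define a Gaussian vector $g\sim\mathcal N(0,\Sigma)$ in $\mathbb R^I$ and functions
$$\Psi^t(g)=\begin{cases}g^t&\text{(G)},\\ \psi_t(\lambda,\theta,\Psi^1,\dots,\Psi^{t-1})&\text{(P)},\\ m^t&\text{(S)},\\ g^t+\sum_{\text{W-steps }u<t}b^{tu}\Psi^{u'}&\text{(W)}.\end{cases}$$
The G-coordinates of $g$ are standard and independent of all other coordinates. Write $\langle\cdot\rangle$ for expectation over $g$, which produces a signal on $\Omega$. The remaining coefficients are the signals
$$m^t=A\langle\Psi^{t'}\rangle,\qquad \Sigma^{tu}=A\langle\Psi^{t'}\Psi^{u'}\rangle,\qquad b^{tu}=A\langle\partial_u\Psi^{t'}\rangle. \tag{1}$$
The first formula is for S-steps, and the other two are for pairs of W-steps.

The right sides of (1) involve only earlier steps, and $b^{tu}=0$ for $u\ge t$. The matrix $\Sigma$ is positive semidefinite because $A$ preserves positivity. By induction, all these signals are bounded uniformly in $A$.

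We set $\theta$ by the feedback rule $\theta_r=\int_\Omega\langle\Psi^{t_r}\rangle$ and write $\Phi(A)=\theta_p$. The recursion alternates pointwise maps with applications of $A$. It is thus a graphop neural network in the style of Le and Jegelka (2023), with multivariate activations and global readouts.

## 4 Main results: approximation, transferability and limits

### 4.1 Results for growing fan-in

**Theorem 1 (Approximation).** *For every program there is a constant $C$ such that, for every weighted mask $S$ of width $n$,*
$$\mathbb E\min\{1,|f_S-\Phi(S)|\}\le C\big(\Delta(S)+n^{-1/2}\big).$$
*Neither term can be improved in order, even for tasks. Moreover, all marked graphops satisfy*
$$|\Phi(A)-\Phi(A')|\le C\,d_M(A,A').$$

The triangle inequality gives the following.

**Corollary 1 (Transferability).** *For masks $S,S'$ of widths $n,n'$,*
$$\mathbb E\min\{1,|f_S-f_{S'}|\}\le C\big(d_M(S,S')+\Delta(S)+\Delta(S')+n^{-1/2}+n'^{-1/2}\big).$$

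**Proof sketch.** The response of one neuron to a perturbation at another is a sum over walks between them. In expectation, each distinct edge of a walk costs its variance. Responses and covariances between neighbors therefore contribute $O(\Delta)$ on average. Gaussian integration by parts then gives an approximate Stein identity at each neuron, which identifies (1). The details are in Appendices A–C.

Le and Jegelka discretize a graphop by averaging it over the cells of a partition. With a partition adapted to the program, this needs no regularity assumption.

**Corollary 2 (Discretization).** *For every program, marked graphop $A$ and $\varepsilon\in(0,1)$, there is a partition of $\Omega$ into at most $(C/\varepsilon)^C$ cells, refining the layers, whose conditional expectation $P$ satisfies $|\Phi(PAP)-\Phi(A)|\le\varepsilon$.*

For a mask, $PSP$ is a block-constant weighted mask with $\Delta(PSP)\le\Delta(S)$. So a mask of large fan-in trains like a block model with boundedly many blocks.

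For the dense mask, the signals (1) are constant on each layer. Thus $\Phi$ has a value $\Phi_{\rm dense}$ that does not depend on $n$. Define
$$\operatorname{irr}(S)=\sum_{\ell=2}^L\Big(\operatorname{avg}|S^{(\ell)}1-1|+\operatorname{avg}|S^{(\ell)\top}1-1|\Big).$$

**Theorem 2 (Masks that train like a dense network).** *For every program, $|\Phi(S)-\Phi_{\rm dense}|\le C\operatorname{irr}(S)$. Along a sequence of masks with $n\to\infty$, the following are equivalent:*

1. *$f_S\to\Phi_{\rm dense}$ in probability for every task.*
2. *$\operatorname{irr}(S)\to0$ and $\Delta(S)\to0$.*

In particular, every $k$-biregular mask, normalized by $k$, is within $O(1/k+n^{-1/2})$ of the dense limit. This applies equally to an expander and to a union of disconnected blocks. Constant fan-in alone is not enough, since the fan-out must also be regular.

### 4.2 Results for every density

When $\Delta(S)$ does not vanish, $\Phi$ can give the wrong answer, as the optimality in Theorem 1 shows. The graphop still determines the limit.

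**Theorem 3 (Existence of the limit).** *Consider any sequence of weighted masks with $n\to\infty$.*

1. *The outputs of all programs converge in probability to constants if and only if $t(F,S)$ converges for every pattern $F$. The limits depend only on the limiting densities.*
2. *This condition holds whenever the sequence is Cauchy in $d_M$. If the masks converge to a marked graphop $A$, the limits depend only on $A$.*

*The dependence is uniform. For every program and $\varepsilon>0$ there is $\varepsilon'>0$ such that $\mathbb P(|f_S-f_{S'}|>\varepsilon)\le\varepsilon$ whenever $d_M(S,S')\le\varepsilon'$ and both widths exceed $1/\varepsilon'$.*

**Proof sketch.** We replace each Gaussian weight by a Poisson number of small random signs. Up to a uniformly small error, this turns the program into a local algorithm on a random multigraph of bounded expected degree. Its mean output is then approximated by a linear combination of pattern densities. Finally, each density is nearly the minimum, over input signals, of the output of a GNN. Profiles range over all signals, so such minima are continuous in $d_M$. The details are in Appendix E.

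### 4.3 Assumptions

The depth, input dimension and number of steps are fixed, and the constants depend on them. The initialization is Gaussian. Smoothness excludes ReLU. The mask may be random if it is independent of the initial weights, since we can condition on it. Masks computed from the weights are covered only if the weights are then reinitialized.

## 5 Discussion and future directions

Graphops describe the training of sparse networks at every density. At large fan-in, training sees only what the message-passing network (1) can compute about the mask. In this model, any advantage of expansion over other regular wirings must therefore come from small fan-in or from quantities that we hold fixed, such as the training horizon. Growing horizons, nonsmooth activations and masks that change during training remain open.

## Appendix A. Moments and locality

Throughout this appendix, $\theta$ is frozen in a bounded set.

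### A.1 Tame variables

We need programs with more general weights. A *model* assigns independent random vectors $Z_e\in\mathbb R^3$ to the unordered pairs $e$ of distinct vertices. The three coordinates define symmetric matrices with zero diagonal, and a program may multiply by any of them. The G-steps may be any random inputs independent of $Z$.

We require symmetric weights $s_e\ge0$ and constants $B_0,B_1,\dots$ such that
$$\sum_ws_{vw}\le B_0,\qquad |\mathbb EZ_e|\le B_1s_e,\qquad \mathbb E|Z_e|^q\le B_qs_e\quad(q\ge2).$$
Each input entry must have $q$-th absolute moment at most $B_q$. The *Gaussian model* of Section 3 is the case $Z_e=(W_e,W_e,S_e)$ and $s=S$.

Add a *field* $\zeta^t_i$ to the right side of step $t$ at vertex $i$, and write $D_i^t=\partial/\partial\zeta_i^t$. Expectations are taken at $\zeta=0$. If $\partial_e$ is the derivative in one coordinate of $Z_e$, where $e=\{v,w\}$, the chain rule gives
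$$\partial_ex_i^t=\sum_u\big(x_w^{u'}D_v^ux^t_i+x_v^{u'}D_w^ux_i^t\big). \tag{2}$$
Here $u$ ranges over the steps that multiply by that coordinate. The identity holds for all $\zeta$.

Consider a family of tempered functions of $Z$, the inputs and the fields. Call it *tame* if its partial derivatives in $(Z,\zeta)$ of each fixed order, including order zero, have bounded moments of each fixed order. The bound must be uniform over the family, the choice of derivative, and all models with given constants $(B_q)$, whatever their size. By Hölder's inequality, tameness is preserved by derivatives, products and composition with tempered functions.

**Lemma 1.**

*(a) Let $H$ be tame, and let $\Pi$ be a monomial in $Z$ of bounded degree that involves the set of pairs $E$. Then $|\mathbb E\,\Pi H|\le C\prod_{e\in E}s_e$.*

*(b) The variables $x_i^t$ of a program are tame.*

*Proof.* (a) Write $\Pi=\prod_{e\in E}\Pi_e(Z_e)$. If some $s_e$ vanishes, then $\Pi=0$ almost surely. Otherwise, we claim that for tempered $\phi$ on $\mathbb R^3$,
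$$\mathbb E[\Pi_e(Z_e)\phi(Z_e)]=s_e\sum_{|\alpha|\le1}\int\partial^\alpha\phi\,d\nu_{e,\alpha},$$
where the signed measures $\nu_{e,\alpha}$ have bounded total variation and bounded absolute moments of each order.

If $\deg\Pi_e\ge2$, use the law of $Z_e$ weighted by $\Pi_e/s_e$. If $\deg\Pi_e=1$, substitute
$$\phi(Z_e)=\phi(0)+\int_0^1Z_e\cdot\nabla\phi(rZ_e)\,dr.$$
The first term is handled by $|\mathbb EZ_e|\le B_1s_e$, and the second carries a weight of degree two. This proves the claim.

Apply the claim to each $e\in E$, using independence. Each $|\nu_{e,\alpha}|$ is dominated by a constant times a probability law with bounded moments. Giving $Z_e$ this law, with weight $s_e=1$, for boundedly many pairs produces a model with bounded constants. Tameness of $H$ in that model bounds the remaining integrals.

(b) We use induction on $t$. Only multiplication steps need an argument. A derivative of $\sum_jZ_{ij}x_j^{t'}$, where $Z_{ij}$ denotes the relevant coordinate, equals $\sum_jZ_{ij}H_j$ plus boundedly many tame terms, with $H_j$ tame. By (a),
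$$\mathbb E\Big(\sum_jZ_{ij}H_j\Big)^{2q}\le C\sum_{j_1,\dots,j_{2q}}\ \prod_{j\in\{j_1,\dots,j_{2q}\}}s_{ij}\le C.$$
For the last inequality, group the tuples by which entries coincide and use the row-sum bound. ∎

### A.2 Locality

Say that $Y$ is *linked from $i$ to $j$* if $Y=\sum_\gamma Z_\gamma H_\gamma$, where the family $H_\gamma$ is tame. Here $\gamma$ ranges over walks from $i$ to $j$ of length at most $T$, with a coordinate of $Z$ chosen on each step, and $Z_\gamma$ is the product of these coordinates. Linked variables remain linked under field derivatives and multiplication by tame variables.

The response $D_j^ux_i^t$ is linked from $i$ to $j$. This follows by induction on $t$. The field itself contributes a walk of length zero, a P-step multiplies by tame factors, and a multiplication step prepends an edge.

A variable is *local at $i$* if it is a tempered function of finitely many variables $D_i^{u_1}\cdots D_i^{u_r}x_i^t$, with $r\ge0$. We allow the function to range over a family with common growth bounds on its derivatives. If $Y$ is local at $i$, then $D_j^uY$ is linked from $i$ to $j$. By (2), $\partial_eY$ is a sum of variables linked from $i$ to the endpoints of $e$.

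Define the matrix $K=\sum_{r=0}^{2T+1}s^r$. It is symmetric and has bounded row sums.

**Lemma 2.**

*(a) If $Y$ is linked from $i$ to $j$ and $H$ is tame, then $|\mathbb E\,HY|\le CK_{ij}$.*

*(b) If $\partial$ is a derivative of fixed positive order in the coordinates of one $Z_e$, then $\sum_i|\mathbb E\,\partial x_i^t|\le C$.*

*(c) In the Gaussian model, if $Y$ is local at $i$ and $Y'$ is local at $j$, then $|\operatorname{Cov}(Y,Y')|\le CK_{ij}$. In particular, $\operatorname{Var}(\operatorname{avg}x^t)\le C/N$.*

*Proof.* We first show that
$$\sum_{\substack{\gamma:\,i\to j\\|\gamma|\le2T+1}}\ \prod_{\text{distinct pairs }e\in\gamma}s_e\le CK_{ij}. \tag{3}$$
Group the walks by their length and by which of their vertices coincide. There are boundedly many groups. In each group, choose a spanning tree of the graph traced by the walk, and bound the other edges by $B_0$. Sum out the vertices off the tree path from $i$ to $j$, starting with the leaves. What remains is at most $C(s^r)_{ij}$, where $r$ is the length of that path.

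(a) Combine Lemma 1(a) with (3).

(b) Iterating (2) expresses $\partial x_i^t$ as a bounded sum of tame multiples of field derivatives of $x_i^t$. Each such derivative has positive order and uses fields at the endpoints $v,w$ of $e$. By (a), its expectation is $O(K_{iv}+K_{iw})$. Sum over $i$.

(c) Let $(\omega,\omega_\rho)$ be standard Gaussian vectors with coordinatewise correlation $\rho$. The Gaussian covariance identity states that
$$\operatorname{Cov}(Y(\omega),Y'(\omega))=\int_0^1\mathbb E\,\nabla Y(\omega)\cdot\nabla Y'(\omega_\rho)\,d\rho.$$
Run the two copies as one program, in the model $Z_e=(W_e,W_{\rho,e},S_e)$. The integrand is
$$\sum_eS_e\,\mathbb E[\partial_eY\,\partial_eY']+\sum_{v}\sum_{\text{G-steps }u}\mathbb E[D_v^uY\,D_v^uY'],$$
where each factor is differentiated in its own copy. Expand both factors into walks and apply Lemma 1(a).

If the two walks end at the same vertex $v$, concatenate them. Any extra factor $S_{vw}$ sums over $w$ to at most $B$. If they end at different endpoints of $e$, join them through $e$. If $e$ already occurs in one of them, bound the extra factor $S_e$ by $B$. Each walk from $i$ to $j$ arises boundedly many times, so (3) applies. The variance bound follows by summing over $i$ and $j$. ∎

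## Appendix B. Stability of graphop networks

### B.1 Continuity in the action metric

Consider a network with input signal $c:\Omega\to[-1,1]^q$, hidden signals and output
$$y^r=\rho_r(\lambda,c,Ay^1,\dots,Ay^{r-1})\quad(r\le R),\qquad O(A,c)=\int_\Omega\rho(\lambda,c,Ay^1,\dots,Ay^R). \tag{4}$$
The maps $\rho_r$ and $\rho$ are bounded and Lipschitz.

**Lemma 3.**

*(a) Let $A,A'$ act on the same marked space, and let $y^r$ be the hidden signals for $(A,c)$. Then $|O(A,c)-O(A',c)|\le C\max_r\|(A-A')y^r\|_1$.*

*(b) If $d_M(A,A')<\varepsilon$, then for every $c$ there is $c'$ with $|O(A,c)-O(A',c')|\le C\varepsilon$.*

*Proof.* Suppose that signals $\tilde y^r$ satisfy the recursion (4) for $(A',c')$ up to errors of $L^1$ norm at most $\varepsilon$. Since $\|A'\|_{1\to1}\le B$, induction shows that they are within $C\varepsilon$ in $L^1$ of the exact hidden signals. Hence $\int\rho(\lambda,c',A'\tilde y)$ is within $C\varepsilon$ of $O(A',c')$. Taking $\tilde y=y$ and $c'=c$ proves (a).

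For (b), rescale $y$ to take values in $[-1,1]$. The $(q+R)$-profile provides $(c',\tilde y)$ such that the laws of $(\lambda,c,y,Ay)$ and $(\lambda,c',\tilde y,A'\tilde y)$ are within $C\varepsilon$ in the Lévy–Prokhorov metric. Integrals of a fixed bounded Lipschitz function then differ by at most $C\varepsilon$ (Dudley, 2002, Chapter 11).

Apply this to $|y^r-\rho_r(\lambda,c,Ay^1,\dots,Ay^{r-1})|$, whose integral under the first law is zero. It follows that $\tilde y$ satisfies (4) up to $C\varepsilon$. Applying it also to $\rho$ finishes the proof. ∎

For $\theta$ in a bounded set, the recursion (1) has the form (4) with no input $c$. Indeed, for tempered $\phi$ and positive semidefinite $\Sigma_0,\Sigma_1$, Gaussian interpolation gives
$$\mathbb E_{\Sigma_1}\phi-\mathbb E_{\Sigma_0}\phi=\frac12\int_0^1\mathbb E_{(1-r)\Sigma_0+r\Sigma_1}\operatorname{tr}\big((\Sigma_1-\Sigma_0)\nabla^2\phi\big)\,dr.$$
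So the brackets in (1) are Lipschitz in $(\theta,m,b,\Sigma)$ on the bounded set of admissible values. We extend them to bounded Lipschitz functions on the whole space.

### B.2 Feedback

Define two deterministic systems,
$$\mu_r^S(\theta)=\mathbb E\operatorname{avg}x^{t_r},\qquad \nu_r^A(\theta)=\int_\Omega\langle\Psi^{t_r}\rangle.$$
They are triangular: the $r$-th component depends only on $\theta_1,\dots,\theta_{r-1}$. Each therefore has a unique fixed point. The last coordinate of the fixed point of $\nu^A$ is $\Phi(A)$. Let $\bar f(S)$ be the last coordinate of the fixed point of $\mu^S$.

**Lemma 4.** *There is a cube $Q$, depending only on the program and on $B$, that contains all these fixed points. If $\mu,\tilde\mu$ are any two of these systems, with fixed points $\theta,\tilde\theta$, then*
$$|\theta-\tilde\theta|\le C|\mu(\theta)-\tilde\mu(\theta)|.$$
*Moreover, $\mathbb E\min\{1,|f_S-\bar f(S)|\}\le CN^{-1/2}$.*

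*Proof.* Differentiating each step shows that derivatives in $\theta$ of program variables are variables of a longer program. By Lemma 1 and Section B.1, both systems are bounded and Lipschitz on bounded sets, uniformly in $S$ and $A$. Induction on $r$ bounds the fixed points. Choose $Q$ to contain their unit neighborhoods. The first inequality follows by induction from
$$|\theta_r-\tilde\theta_r|\le|\mu_r(\theta)-\tilde\mu_r(\theta)|+C\sum_{j<r}|\theta_j-\tilde\theta_j|.$$

Now let $\hat\mu_r(\theta)=\operatorname{avg}x^{t_r}$ and $E=\sup_Q|\hat\mu-\mu^S|$. The Sobolev embedding $H^p(Q)\subset C(Q)$ and Lemma 2(c) give
$$\mathbb EE^2\le C\sum_r\sum_{|\alpha|\le p}\int_Q\operatorname{Var}(\partial_\theta^\alpha\hat\mu_r)\,d\theta\le C/N.$$
If $E$ is below a small constant, the same induction keeps the fixed point of $\hat\mu$ inside $Q$ and within $CE$ of that of $\mu^S$. Thus $\min\{1,|f_S-\bar f(S)|\}\le CE$ in all cases. ∎

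## Appendix C. Proofs of Theorem 1 and Corollary 2

The Lipschitz bound on $\Phi$ follows from Lemmas 3(b) and 4. Optimality is proved at the end of Appendix D. By Lemma 4, it remains to show that $\sup_Q|\mu^S-\nu^S|\le C\Delta(S)$.

Freeze $\theta\in Q$ and work in the Gaussian model, with $A=S$ in (1). We write $O_*$ for an error at vertex $i$ whose absolute value, averaged over $i$, is at most $C\Delta(S)$. Multiplication by $S$ preserves this property. Also,
$$\sum_jS_{ij}K_{ij}=O_*, \tag{5}$$
because $\operatorname{tr}S=0$ and $|\operatorname{tr}S^{r+1}|\le B^{r-1}\operatorname{tr}S^2$ for $r\ge1$.

We prove by induction on $T$ that, for tempered $\phi$, $t\le T$ and $u\in I$,
$$\mathbb E\phi(x_i^1,\dots,x_i^T)=\langle\phi(\Psi^1,\dots,\Psi^T)\rangle(i)+O_*,\qquad \mathbb ED_i^ux_i^t=\langle\partial_u\Psi^t\rangle(i)+O_*. \tag{6}$$
Averaging the first identity over $i$ gives the required bound.

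There is nothing to prove for $T=0$. Assume (6) for $T-1$, and evaluate $m,\Sigma,b$ at vertex $i$ from now on. Every argument $t'$ is less than $T$, so
$$\begin{aligned}
\sum_jS_{ij}\mathbb Ex_j^{t'}&=m^t+O_*,\\
\sum_jS_{ij}\mathbb E[x_j^{t'}x_j^{u'}]&=\Sigma^{tu}+O_*,\\
\sum_jS_{ij}\mathbb ED_j^ux_j^{t'}&=b^{tu}+O_*.
\end{aligned} \tag{7}$$

For variables local at $i$, write $Y\simeq Y'$ if $\mathbb E[(Y-Y')H]=O_*$ for every family $H$ local at $i$. This relation is preserved by tempered functions of several variables. Indeed,
$$\phi(Y)-\phi(Y')=(Y-Y')\cdot\int_0^1\nabla\phi\big(Y'+r(Y-Y')\big)\,dr,$$
and the integral is local.

Define $\hat g^t=x_i^t$ for a G-step, and $\hat g^t=x_i^t-\sum_ub^{tu}x_i^{u'}$ for a W-step. Sums over $u$ below range over W-steps unless stated otherwise.

**Step 1: S-steps.** By Lemma 2(c), (5) and (7), we have $x_i^t\simeq m^t$. For $r\in I$, Lemma 2(a) and (5) give
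$$D_i^rx_i^t=\sum_jS_{ij}D_i^rx_j^{t'}\simeq0.$$

**Step 2: responses of W-steps.** We have $D_i^rx_i^t=\mathbf 1_{r=t}+\sum_jW_{ij}D_i^rx_j^{t'}$. Write $\partial_{ij}=\partial/\partial W_{ij}$. For $H$ local at $i$, Gaussian integration by parts gives
$$\mathbb E\Big[H\sum_jW_{ij}D_i^rx_j^{t'}\Big]=\sum_jS_{ij}\,\mathbb E\big[(\partial_{ij}H)\,D_i^rx_j^{t'}+H\,D_i^r\partial_{ij}x_j^{t'}\big].$$
Expand the last term by (2) and the product rule. Any term that contains a derivative of a variable at $j$ with respect to a field at $i$ contributes $O_*$, by Lemma 2(a) and (5). The only other terms are
$$\sum_u\sum_jS_{ij}\,\mathbb E\big[H\,(D_i^rx_i^{u'})(D_j^ux_j^{t'})\big]=\sum_ub^{tu}\,\mathbb E[H\,D_i^rx_i^{u'}]+O_*,$$
where we used Lemma 2(c), (5) and (7). Therefore
$$D_i^r\hat g^t\simeq\mathbf 1_{r=t}\qquad(r,t\in I). \tag{8}$$
For G-steps, (8) holds exactly.

Step 1, (8) and the chain rule now give, by induction on $t$,
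$$x_i^t\simeq\Psi^t(\hat g),\qquad D_i^rx_i^t\simeq\partial_r\Psi^t(\hat g)\qquad(t\le T,\ r\in I). \tag{9}$$

**Step 3: a Stein identity.** Let $H=\phi(\hat g)$ and let $t$ be a W-step. Integrate by parts, use (2), and discard the linked terms as before:
$$\begin{aligned}
\mathbb E[x_i^tH]&=\sum_jS_{ij}\,\mathbb E\,\partial_{ij}(x_j^{t'}H)\\
&=\sum_u\sum_jS_{ij}\,\mathbb E\big[x_i^{u'}H\,D_j^ux_j^{t'}+x_j^{t'}x_j^{u'}D_i^uH\big]+O_*\\
&=\sum_ub^{tu}\,\mathbb E[x_i^{u'}H]+\sum_u\Sigma^{tu}\,\mathbb ED_i^uH+O_*.
\end{aligned}$$
For a G-step, $\mathbb E[x_i^tH]=\mathbb ED_i^tH$ exactly. By (8), $D_i^uH\simeq\partial_u\phi(\hat g)$ for all $u\in I$. Hence, for every $t\in I$,
$$\mathbb E[\hat g^t\phi(\hat g)]=\sum_{u\in I}\Sigma^{tu}\,\mathbb E\,\partial_u\phi(\hat g)+O_*. \tag{10}$$

**Step 4: identifying the law.** Let $g\sim\mathcal N(0,\Sigma)$ be independent of $\hat g$, and put $g_\alpha=\hat g\cos\alpha+g\sin\alpha$. Then
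$$\frac d{d\alpha}\mathbb E\phi(g_\alpha)=-\sin\alpha\,\mathbb E[\hat g\cdot\nabla\phi(g_\alpha)]+\cos\alpha\,\mathbb E[g\cdot\nabla\phi(g_\alpha)].$$
Apply (10) to the functions $\hat g\mapsto\mathbb E_g\partial_t\phi(g_\alpha)$, which are tempered uniformly in $\alpha$ and $i$. The first term becomes
$$-\sin\alpha\cos\alpha\,\mathbb E\operatorname{tr}\big(\Sigma\nabla^2\phi(g_\alpha)\big)+O_*.$$
By Gaussian integration by parts, the second term cancels its main part. Integrating over $\alpha\in[0,\pi/2]$ gives $\mathbb E\phi(\hat g)=\mathbb E\phi(g)+O_*$. Together with (9), this proves (6). The argument does not require $\Sigma$ to be invertible. ∎

**Proof of Corollary 2.** Take the hidden signals $y^r$ of (1) at the fixed point of $\nu^A$. Partition each layer so that every $y^r$ and $Ay^r$ varies by at most $\varepsilon'$ on each cell. This takes at most $L(C/\varepsilon')^{2R}$ cells. We have
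$$\|(PAP-A)y^r\|_1\le\|PA(Py^r-y^r)\|_1+\|PAy^r-Ay^r\|_1\le(B+1)\varepsilon'.$$
Apply Lemmas 3(a) and 4 with $\varepsilon'=\varepsilon/C$. ∎

## Appendix D. Proof of Theorem 2 and optimality

**Sufficiency.** The hidden signals for the dense mask are bounded and constant on each layer. On such signals, $S$ and the dense mask differ by at most $C\operatorname{irr}(S)$ in $L^1$. Lemmas 3(a) and 4 give the stated bound on $\Phi$. Theorem 1 then shows that condition 2 implies condition 1.

**Necessity.** Assume condition 1. We use tasks with one step, loss $\mathcal L(f)=-f$, and training and test input $0$. Their outputs involve no feedback and are bounded in $L^2$ by Lemma 1. So their means also converge to $\Phi_{\rm dense}$. Averages below are over one layer, and powers of vectors are entrywise.

*Column sums and $\Delta$.* Put $\delta^L=a$ and $\delta^{\ell}=W^{(\ell+1)\top}\delta^{\ell+1}$. Conditionally on the higher layers, $\delta^\ell$ has independent centered Gaussian entries with variance vector
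$$q^\ell=S^{(\ell+1)\top}(\delta^{\ell+1})^2,\qquad q^L=1.$$
Computing the conditional mean and variance of $q^\ell$ gives
$$\mathbb E\operatorname{avg}(q^\ell-1)^2=\mathbb E\operatorname{avg}\big(S^{(\ell+1)\top}q^{\ell+1}-1\big)^2+\frac2n\sum_{i,j}\big(S^{(\ell+1)}_{ij}\big)^2\,\mathbb E\big(q_i^{\ell+1}\big)^2. \tag{11}$$

Fix $\ell<L$ and $\alpha\in\{0,1\}$. Take $\sigma_\ell(x)=x+\alpha x^3$, with zero activations below layer $\ell$ and identity activations above it. Train only $\beta^\ell$, at rate one. The step sets $\beta^\ell=\delta^\ell$, so
$$f_S=\operatorname{avg}\big((\delta^\ell)^2+\alpha(\delta^\ell)^4\big),\qquad \mathbb Ef_S=\mathbb E\operatorname{avg}\big(q^\ell+3\alpha(q^\ell)^2\big). \tag{12}$$

For dense masks, (11) and downward induction give $q^\ell\to1$ in mean square. Thus $\Phi_{\rm dense}=1+3\alpha$. Condition 1, for both values of $\alpha$, now implies that $\mathbb E\operatorname{avg}(q^\ell-1)^2\to0$ along our sequence, for every $\ell$.

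Both terms on the right of (11) therefore tend to zero. Since $q^{\ell+1}\to1$ and $\|S\|_{2\to2}\le B$, the first term shows that the column sums tend to one in mean square. For the second, use $1\le2q^2+2(q-1)^2$ and $\sum_jS_{ij}^2\le B^2$. This gives $\Delta(S)\to0$.

*Row sums.* Fix $\ell\ge2$ and let $r=S^{(\ell)}1$. Take $\sigma_{\ell-1}\equiv1$, so that $h_i^\ell\sim\mathcal N(0,r_i)$. Take $\sigma_\ell(x)=x$ or $x^2$, with identity activations above. Train only $a$, at rate one. Then
$$\mathbb Ef_S=\mathbb E\operatorname{avg}(z^L)^2=\operatorname{avg}\big(S^{(L)}\cdots S^{(\ell+1)}w\big),$$
where $w=r$ or $w=3r^2$, respectively. The column sums tend to one, so this equals $\operatorname{avg}w+o(1)$. The dense values are $1$ and $3$. Hence $\operatorname{avg}r\to1$ and $\operatorname{avg}r^2\to1$, and so $\operatorname{avg}(r-1)^2\to0$. ∎

**Optimality in Theorem 1.** Let $L=2$ and $S=M/k$, where $M$ is any $k$-biregular mask. Then $\Delta(S)=1/k$ and $\Phi(S)=\Phi_{\rm dense}$. For the task in (12) with $\alpha=1$, identity (11) gives $\mathbb Ef_S=4+6/k$, while $\Phi(S)=4$. By Lemma 2(c), $f_S-\Phi(S)\to6\Delta(S)$ in probability as $n\to\infty$ with $k$ fixed.

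For the other term, take $\sigma_L\equiv1$ and no training. Then $f_S\sim\mathcal N(0,1/n)$ and $\Phi(S)=0$. ∎

## Appendix E. Proof of Theorem 3

### E.1 From programs to densities

**Lemma 5.** *Fix a program variable $x^t$ and $\varepsilon>0$. There are finitely many patterns $F$ and bounded functions $c_F$ on $Q$ such that, for all weighted masks $S$ and all $\theta\in Q$,*
$$\Big|\mathbb E\operatorname{avg}x^t-\sum_Fc_F(\theta)\,t(F,S)\Big|\le\varepsilon.$$

*Proof.* **Poisson replacement.** Fix $\kappa\ge1$, and let $J=(\pm\kappa^{-1/2},\kappa^{-1})$ with a fair sign. For $\alpha\in[0,1]$, let $Z_e(\alpha)$ be the sum of
$$\big(\mathcal N(0,(1-\alpha)S_e),\ (1-\alpha)S_e\big)$$
and an independent $\operatorname{Poisson}(\alpha\kappa S_e)$ number of independent copies of $J$. W-steps use the first coordinate and S-steps use the second. At $\alpha=0$ this is the Gaussian model.

Every joint cumulant of $Z_e(\alpha)$ has absolute value at most $S_e\le B$. So these are models with $s=S$, and their constants do not depend on $\alpha$ or $\kappa$.

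Let $H=\operatorname{avg}x^t$, and let $J_e$ denote a jump $J$ at the pair $e$. The generators of the Gaussian and compound Poisson laws give
$$\frac d{d\alpha}\mathbb EH=\sum_eS_e\,\mathbb E\Big[\kappa\big(H(Z+J_e)-H(Z)\big)-\tfrac12\partial_{e,1}^2H-\partial_{e,2}H\Big].$$
Expand the difference to second order, with integral remainder, and average over the sign. The two subtracted terms cancel. What remains is $\frac1{2\kappa}\partial_{e,2}^2H$, together with averages of third derivatives at the points $Z+rJ_e$, $r\in[0,1]$, with coefficients $O(\kappa^{-1/2})$.

Shifting one $Z_e$ by a bounded vector gives a model once $s_e$ is increased by one. By Lemma 2(b), each of these derivatives therefore has expectation $O(1/N)$. Since $\sum_eS_e\le BN$, the means at $\alpha=0$ and $\alpha=1$ differ by at most $C\kappa^{-1/2}$. Fix $\kappa$ so that this is at most $\varepsilon/3$.

**Reduction to finitely many neighborhoods.** At $\alpha=1$, the program runs on a random multigraph with $\operatorname{Poisson}(\kappa S_e)$ edges on each pair $e$. Let the *ball* at $i$ consist of $i$ and all edges with an endpoint at distance less than $T$ from $i$. The conditional mean of $x_i^t$ given the multigraph depends only on $\theta$ and the rooted labelled isomorphism type of this ball. For each type, it is bounded on $Q$.

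Every edge of the ball ends a walk from $i$ of length at most $T$ with no repeated edge. By the factorial moments of the Poisson law, the ball has at most $\sum_{r\le T}(\kappa B)^r$ edges in expectation. Also, $\mathbb E(x_i^t)^2\le C$ by Lemma 1. Markov's inequality and Cauchy–Schwarz now let us discard all but finitely many types, at a cost of at most $\varepsilon/3$ uniformly in $S$ and $\theta$.

**The frequency of one type.** Fix a type $F$, and let $F^\circ$ be its vertices at distance less than $T$ from the root. The probability of $F$, averaged over the root, is a constant depending on $F$ and $\kappa$ times
$$\frac1N\sum_{\pi\text{ injective}}\ \prod_{vw\in E(F)}S_{\pi(v)\pi(w)}\ \exp\Big(-\kappa\sum_{v\in F^\circ}\sum_{j\in V}S_{\pi(v)j}+\kappa\sum_{\{v,w\}\subset F^\circ}S_{\pi(v)\pi(w)}\Big).$$
Here $\pi$ preserves labels. The exponent is minus the total Poisson intensity of the pairs that meet $\pi(F^\circ)$.

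The exponent lies in $[-\kappa B|V(F)|,0]$, and the sum without the exponential is bounded. We may therefore replace the exponential by a polynomial, with an arbitrarily small error that is uniform in $S$.

Expanding the polynomial adds to $F$ pendant edges and edges between existing vertices. Inclusion–exclusion removes the injectivity constraint by identifying vertices. All resulting multigraphs are connected, and those with a loop or conflicting labels contribute zero. We obtain a finite linear combination of pattern densities. ∎

### E.2 From densities to actions

**Lemma 6.** *For every pattern $F$, the density $t(F,\cdot)$ is uniformly continuous in $d_M$ on weighted masks. It is also the mean output of a program without feedback.*

*Proof.* Choose a spanning tree of $F$. Replace each remaining edge $e=uv$ by an edge from $u$ to a new leaf $v_e$ that carries the label of $v$. Call the resulting tree $F^*$. Maps from $F$ correspond to maps $\pi$ from $F^*$ such that $\pi(v_e)=\pi(v)$ for every such $e$.

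For a signal $c:V\to[-1,1]^q$, define
$$k_c(i,j)=\prod_{r=1}^q\Big(1-\tfrac14\big(c_r(i)-c_r(j)\big)^2\Big),$$
$$O(S,c)=\frac1N\sum_{\pi}\ \prod_{uv\in E(F^*)}S_{\pi(u)\pi(v)}\prod_ek_c\big(\pi(v_e),\pi(v)\big),$$
where $\pi$ ranges over label-preserving maps from $F^*$. Since $k_c\ge0$ and $k_c(i,i)=1$, every $c$ satisfies $O(S,c)\ge t(F,S)$. If $c$ consists of independent fair signs, then $\mathbb Ek_c(i,j)=2^{-q}$ for $i\ne j$. Using also $k_c\le1$, we obtain
$$t(F,S)\le\min_cO(S,c)\le t(F,S)+2^{-q}B^{|E(F)|}. \tag{13}$$

Expanding $k_c$ writes $O(S,c)$ as a finite combination of sums over the tree $F^*$ with polynomial vertex weights. Each such sum is computed from the leaves to the root by pointwise products and applications of $S$. All intermediate signals are bounded, so $O$ has the form (4). Lemma 3(b), applied in both directions, and (13) give
$$|t(F,S)-t(F,S')|\le2^{-q}B^{|E(F)|}+C_{F,q}\,d_M(S,S').$$
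Since $q$ is arbitrary, this proves uniform continuity.

For the second assertion, replace the factor $k_c(\pi(v_e),\pi(v))$ by $g^e_{\pi(v_e)}g^e_{\pi(v)}$, using an independent standard Gaussian vector $g^e$ for each $e$. The same leaf-to-root computation is now a program. Taking expectations enforces $\pi(v_e)=\pi(v)$, so its mean output is $t(F,S)$. ∎

### E.3 Putting everything together

Fix a program and $\varepsilon>0$. By Lemmas 4 and 5, there are finitely many patterns such that $|\bar f(S)-\bar f(S')|\le\varepsilon$ whenever their densities in $S$ and $S'$ are close enough. Lemma 4 also shows that $f_S-\bar f(S)\to0$ in probability as $n\to\infty$, uniformly in $S$. Hence convergence of all densities implies convergence of every output, to a limit determined by the limiting densities.

Conversely, the program in Lemma 6 has mean $t(F,S)$ and, by Lemma 2(c), variance $O(1/N)$. If its output converges in probability to a constant, then $t(F,S)$ converges. This proves part 1.

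By Lemma 6, any finite set of densities is uniformly continuous in $d_M$. This gives the uniform statement and shows that all densities converge along Cauchy sequences. Finally, two sequences that converge to the same marked graphop can be interleaved into one Cauchy sequence, so they have the same limits. This proves part 2. ∎
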